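# Entropic Locking of Topology in Two-Phase Bayesian Level Set Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Level set priors are used for interface problems because a sampler can create and remove components as the data require. We show that informative data can destroy this ability. We consider direct observations of a two-phase field in dimension $d\ge2$, a Whittle–Matérn prior of order $\alpha>d+2$, and a truth consisting of an interface and a separate inclusion. The interface must satisfy a positivity condition, which we verify near a symmetric periodic channel and, at long length scales, near ellipsoids.

For a noise-free image with likelihood precision $n$ and a fixed length scale, the pCN chain *started from the prior* fails to converge in $\exp(n^c)$ steps, with probability bounded below, *for every step size*. This happens although the misfit is non-increasing along every segment leading to the truth. For $n$ point observations with small fixed noise, the hierarchical sampler with step size at most $1/2$ has a metastable set that misses the inclusion, with lifetime at least $\exp(cn^\gamma)$, where $\gamma=(d-1)/(\alpha+d-3/2)$. For the noise-free image, the posterior itself erases inclusions of volume below $cn^{\gamma-1}$, and this order is sharp.

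## 1. Introduction

### 1.1. Background

Level set inversion [20] represents a piecewise constant field by thresholding a smooth function, so that the number of components need not be prescribed. Iglesias, Lu and Stuart [13] placed a Gaussian prior on this function and sampled the posterior by the preconditioned Crank–Nicolson (pCN) method [8]. Dunlop, Iglesias and Stuart [10] added an unknown inverse length scale $\tau$ and constructed a Metropolis-within-Gibbs algorithm on function space. The approach has since been compared with perimeter regularization [9], and a smoothed version has been proved consistent [1].

The experiments in [10] also record a failure. Inclusions go undetected when $\tau$ is fixed too low, and hierarchical chains initialized at low $\tau$ become stuck. That paper identifies the amplitude of the level set function as a critical quantity. We ask what the data do to this amplitude, and whether the sampler can still change topology afterwards.

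Existing theory does not answer this. Mesh-independent spectral gaps [11] concern a fixed likelihood. The explicit bounds of [2] for pCN assume a convex potential, and the polynomial bounds of [17] for Langevin methods assume local curvature and a good initialization.

The closest negative result is due to Bandeira, Maillard, Nickl and Wang [3], who build on [4, 14]. They construct regression maps with radially symmetric likelihoods for which pCN meets an entropic barrier. Their bounds require a worst-case initialization and small steps, and they point to more general initializations as an open issue. Lower bounds from a natural starting point need a different argument; see [7] for the planted clique problem.

### 1.2. Key Contributions of the Paper

We exhibit an entropic barrier in the standard level set model and prove that the algorithm builds this barrier itself.

The mechanism can be seen heuristically. Put $\nu=\alpha-d/2$, and suppose that $u$ is a fixed profile of amplitude $\Lambda$ plus a prior fluctuation. To place an interface within distance $\varepsilon$ of its true position, the fluctuation must be below $\Lambda\varepsilon$ there. The amplitude, the small fluctuation and the misfit cost
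$$\Lambda^2+(\Lambda\varepsilon)^{-(d-1)/\nu}+n\varepsilon$$
in log-probability. Balancing these terms gives $\Lambda^2\asymp n^\gamma$. Fitting one interface therefore drives $u$ away from zero elsewhere, where a new component would have to appear.

Under the positivity condition of Assumption 1, we prove the following for two-phase fields.

- With noise-free image data and fixed $\tau$, pCN started from the prior fails for a stretched exponential time, with probability bounded below and for every step size (Theorem 3.1). This is the main result. The initial state is far from equilibrium and has amplitude of order one, so we must follow the dynamics while the barrier forms.
- With noisy point data, a hierarchical length scale and step size at most $1/2$, the wrong topology remains metastable, provided the noise level is below a constant (Theorem 3.3).
- With image data, the posterior has a polynomial detection threshold for small inclusions, whose order we determine (Theorem 2.3). Simulated tempering does not remove the barrier for small inclusions (Theorem 3.4).

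All statements concern the algorithms on function space, so the effect is not caused by discretization. We do not claim that it accounts quantitatively for the experiments in [10].

### 1.3. Structure of the Paper

Section 2 defines the model and gives the result on the posterior. Section 3 gives the results on sampling, and Section 4 concludes. The proofs are in the Appendix.

## 2. The Posterior

### 2.1. Prior

Let $d\ge2$, $\alpha>d+2$ and $\nu=\alpha-d/2$. This includes the values $d=2$, $\alpha=5$ of [10]. The domain $D$ is the unit torus or the closed unit cube. Let $\mu_0^\tau$ be the centred Gaussian measure with covariance $\mathcal C_\tau=(\tau^2-\Delta)^{-\alpha}$. For the cube, we restrict the stationary field on $\mathbb R^d$.

Fix $s\in(2+d/2,\nu)$. The measure $\mu_0^\tau$ has full support in $X=H^s(D)\subset C^2(D)$. Its Cameron–Martin space is $H=H^\alpha(D)$, with a $\tau$-dependent inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The joint prior is
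$$\mu_0(du,d\tau)=\mu_0^\tau(du)\,\pi_0(d\tau),$$
where $\pi_0$ is any probability measure on a compact interval $I\subset(0,\infty)$. Taking $I=\{\tau\}$ gives the non-hierarchical prior.

The level set map is $F(u)=\mathbf 1_{\{u\ge0\}}-\mathbf 1_{\{u<0\}}$. As in the two-phase experiment of [10], it does not depend on $\tau$.

### 2.2. Geometry

Call $q\in C^\infty(D)$ *regular* if its zero set is non-empty, lies in the interior of $D$ and contains no critical point. Fix a regular $q$ with zero set $\Sigma$, and let $H_\Sigma=\{h\in H:h|_\Sigma=0\}$.

For $h\in H_\Sigma$, the quotient $h/q$ extends continuously to $D$, and $\|h/q\|_\infty\le C\|h\|_{C^1}$. Define $\psi_x\in H_\Sigma$ and a kernel $R^\tau$ by
$$\langle h,\psi_x\rangle=(h/q)(x)\quad(h\in H_\Sigma),\qquad R^\tau(x,x')=\langle\psi_x,\psi_{x'}\rangle=(\psi_x/q)(x').$$
Thus $R^\tau$ is the prior covariance of $u/q$ given $u|_\Sigma=0$.

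**Assumption 1.** $R^\tau(x,z)>0$ for all $x\in D$, $z\in\Sigma$ and $\tau\in I$.

This says that a steeper slope at the interface is positively correlated with being further from the threshold elsewhere. It is unaffected by multiplying $q$ by a positive function.

**Proposition 2.1.** *Assumption 1 holds in the following cases.*

1. *$D$ is the torus, $q=\sin 2\pi x_d$, and $I$ is arbitrary.*
2. *$D$ is the cube, $q$ is a regular irreducible polynomial of degree $k<\nu$, and $\max I$ is sufficiently small.*

*Moreover, the assumption is preserved under sufficiently small $C^\infty$ deformations of $\Sigma$.*

**Remark 2.2.** Case 1 is a channel crossing the domain. Case 2 includes all ellipsoids in the interior of $D$. Since irreducible polynomials are dense in $C^1(D)$, it also includes interfaces of any topology when $\alpha$ is large enough.

Assumption 1 is in force from now on. We normalize $q$ to equal the signed distance $t$ near $\Sigma$. We use normal coordinates $(z,t)$ on a collar $U=\Sigma\times(-t_0,t_0)$, where $t_0$ is any sufficiently small fixed number. Define the *margin*
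$$\operatorname{mar}(u)=\min\Big\{\inf_U\partial_tu,\ \inf_{D\setminus U}u\,F(q)\Big\}.$$
It is superadditive, positively homogeneous and $1$-Lipschitz in $C^1$. If $\operatorname{mar}(u)>0$, then $F(u)=F(q)$ outside $U$, and the zero set of $u$ is a graph $t=g_u(z)$ over $\Sigma$.

The true field is
$$\kappa^\dagger=F(q)\,(1-2\cdot\mathbf 1_B),\qquad B\subset D\setminus U .$$
A function with positive margin therefore misses the inclusion $B$ entirely. We call $B$ *regular* if it has positive volume and $\kappa^\dagger=F(u^\dagger)$ almost everywhere for some regular $u^\dagger$.

### 2.3. Likelihood

Write $\operatorname{err}(u)=|\{F(u)\ne\kappa^\dagger\}|$ for the misclassified volume. We consider two potentials.

*Model I (image data).* Here $\Phi(u)=\frac n4\|\kappa^\dagger-F(u)\|_{L^2}^2=n\operatorname{err}(u)$.

*Model II (point data).* Here $y_j=\kappa^\dagger(x_j)+\sigma\eta_j$ for $j\le n$, with independent uniform sites $x_j$ and independent standard normal $\eta_j$, and
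$$\Phi(u)=\frac1{2\sigma^2}\sum_j\big(y_j-F(u)(x_j)\big)^2.$$

In Model I with regular $B$, the potential is non-increasing along the segment from any $u$ to $u^\dagger$. Hence there is no energy barrier.

### 2.4. Posterior

The posterior is $\mu^y\propto e^{-\Phi}\mu_0$. Put
$$\gamma=\frac{d-1}{\alpha+d-3/2},\qquad N=n^\gamma,\qquad\varepsilon=N/n .$$
Positive constants $c,C$ may change from line to line. They depend on $d,\alpha,q,U,I$, and on $B$ when it is declared fixed. They never depend on $n$ or on a step size.

**Theorem 2.3.** *Consider Model I under Assumption 1, with $n$ large.*

1. *If $|B|\le c\varepsilon$, then $\mu^y(\operatorname{mar}>c\sqrt N)\ge1-e^{-cN}$.*
2. *Fix an interior point $x_0$ of $D\setminus\overline U$. There are $r_0,C$ such that, if $B$ is a ball about $x_0$ of radius at most $r_0$ and $|B|\ge C\varepsilon$, then $\mu^y(\operatorname{err}\le|B|/2)\ge1-e^{-N}$.*

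**Remark 2.4.** If there is no other interface, the proof of part 2 with $q=1$, and with $\sqrt N$ replaced by $1$, shows that the same prior detects balls of volume $Cn^{-1}\log n$. The presence of $\Sigma$ raises the threshold by a power of $n$.

## 3. MCMC Algorithms for Posterior Sampling

Given $(u,\tau)$ and a step size $\beta\in(0,1]$, a pCN step proposes
$$v=\rho u+\beta\xi,\qquad\rho=\sqrt{1-\beta^2},\qquad\xi\sim\mu_0^\tau,$$
and accepts with probability $\min\{1,e^{\Phi(u)-\Phi(v)}\}$. A *$\tau$-update* is any Markov step that keeps $u$ fixed and preserves the conditional law of $\tau$ given $u$. The hierarchical method of [10] alternates these two kinds of step.

### 3.1. Initialization from the Prior

**Theorem 3.1.** *Consider Model I with fixed $\tau$, under Assumption 1. Let $(u^{(k)})$ be the pCN chain with $u^{(0)}\sim\mu_0^\tau$. There is an open ball $\mathcal O\subset X$, independent of $n$, $\beta$ and $B$, with $p=\mu_0^\tau(\mathcal O)>0$ and the following properties.*

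1. *Let $\omega=\min\{n,1/\beta\}$ be large, and let $i_k$ be the number of moves accepted up to time $k$. Given $u^{(0)}\in\mathcal O$, with probability at least $1-\exp(-\omega^c)$,*
$$\operatorname{mar}(u^{(k)})\ge c\min\{1+\omega^c\beta^2i_k,\ \omega^c\}\qquad\text{for all }k\le\exp(\omega^c).$$
2. *Fix a regular $B$. There is $C$ such that $\mu^y(\operatorname{err}\le C\varepsilon)\ge1-e^{-N}$ for large $n$, whereas*
$$\liminf_{n\to\infty}\ \inf_{0<\beta\le1}\ \mathbb P\big(\operatorname{err}(u^{(k)})>C\varepsilon\ \text{ for all }k\le\exp(n^c)\big)\ge p .$$

**Remark 3.2.** By part 2, the law of the geometric field $F(u^{(k)})$ stays at total variation distance at least $p-o(1)$ from its posterior law for $\exp(n^c)$ steps, however $\beta$ is tuned. Small steps lock the topology, and large steps cannot fit the interface. We make no claim about the numerical size of $p$.

### 3.2. The Hierarchical Algorithm with Noisy Data

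**Theorem 3.3.** *Consider Model II under Assumption 1, and fix a regular $B$. There are $\sigma_0,c_1,c>0$ such that, for each $\sigma\in(0,\sigma_0]$, the set $\mathcal A=\{\operatorname{mar}>c_1\sqrt N\}$ has the following properties, with probability tending to one over the data.*

1. *$\mu^y(\mathcal A)\le e^{-cn}$.*
2. *For every $\beta\le1/2$ and every $\tau$-update, the hierarchical chain started from $\mu^y(\cdot\mid\mathcal A)$ stays in $\mathcal A$ for $e^{cN}$ steps with probability at least $1-e^{-cN}$.*

### 3.3. Tempering

A natural response is to introduce the data gradually. Let $0=n_0<\dots<n_K$ satisfy $n_{k+1}\le2n_k+1$, and let $\mu_k$ be the Model I posterior with precision $n_k$. Simulated tempering targets $\sum_kp_k\,\delta_k\otimes\mu_k$, where the $p_k$ are positive weights summing to one.

We allow three kinds of move, each preserving this target: pCN steps with level-dependent $\beta\le1/2$, $\tau$-updates, and changes of level by at most one that keep $(u,\tau)$ fixed.

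**Theorem 3.4.** *Under Assumption 1, let $|B|>0$ be small, and put $N_*=|B|^{-(d-1)/(\alpha-1/2)}$ and $n_*=N_*/|B|$. Start simulated tempering at level $0$ from the prior. With probability at least $1-e^{-cN_*}/p_0$, every state visited at a level $n_k\ge n_*$ during the first $e^{cN_*}$ moves has positive margin, and so misses $B$.*

For the balls of Theorem 2.3(2), the targets with $n_k\ge Cn_*$ do detect $B$. The failure in Theorem 3.4 is therefore computational.

## 4. Conclusions

The likelihood of a two-phase level set model does not see the amplitude of the level set function. Under Assumption 1, resolving one interface nevertheless inflates this amplitude and suppresses the birth of other components. Being well defined on function space does not protect a sampler from this effect.

Theorem 3.1 is restricted to fixed $\tau$ and noise-free images. Its extension to the setting of Theorem 3.3 remains open, as do the cases of several thresholds, PDE forward maps and interfaces violating Assumption 1. The mechanism suggests studying proposals that insert components directly.

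## Appendix

We identify bounded functionals on $H$ with their representers and write $\|\cdot\|_1$ for the $L^1(\Sigma)$ norm. For the Cameron–Martin formula, Gaussian integration by parts, and the inequalities of Anderson, Borell and Fernique, see [5]. The Cameron–Martin formula gives
$$\mu_0^\tau(h+E)\ge e^{-|h|^2}\mu_0^\tau(E)^2\quad\text{for all }E,\qquad\mu_0^\tau(h+E)\ge e^{-|h|^2/2}\mu_0^\tau(E)\quad\text{for symmetric }E.$$

### A.1. The Positivity Condition

*Proof of Proposition 2.1.* We first prove stability. Let $\Xi_k\to\mathrm{id}$ in $C^\infty$ be diffeomorphisms equal to the identity near $\partial D$. Put $q_k=q\circ\Xi_k^{-1}$, and let $\tau_k\to\tau$ and $x_k\to x$.

The corresponding representers $\psi^k_{x_k}$ are bounded in $H$. Along a subsequence they converge weakly, and hence in $C^1$, to some $\psi\in H_\Sigma$. Then $\psi^k_{x_k}/q_k\to\psi/q$ uniformly. For $h\in H_\Sigma$ we have $h\circ\Xi_k^{-1}\to h$ in $H$, and testing against these functions gives $\psi=\psi_x$.

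So the kernel is jointly continuous in its arguments, in $\tau$ and in the deformation. Stability follows by compactness.

*Case 1.* The reflection $x_d\mapsto-x_d$ splits $H$ orthogonally into even and odd functions. Odd functions vanish on $\Sigma$, and even functions have zero normal derivative there. For $z\in\Sigma$, the representer in $H$ of $h\mapsto\partial_dh(z)/\partial_dq(z)$ is therefore odd, and equals $\psi_z$.

The covariance function is
$$\frac1{\Gamma(\alpha)}\int_0^\infty r^{\alpha-1}e^{-\tau^2r}\prod_{i=1}^d\vartheta_r(x_i-z_i)\,dr,$$
where $\vartheta_r$ is the heat kernel of the circle. By Jacobi's product formula, $\vartheta_r(x)$ is a positive function of $\cos2\pi x$ with strictly positive derivative. Differentiating in $z_d$ at $z_d\in\{0,1/2\}$ and dividing by $q(x)\partial_dq(z)$ gives $R^\tau(x,z)>0$.

*Case 2.* Choose $\theta\in(0,1)$ with $k+\theta<\nu$. For $\tau\le1$, scaling and Sobolev embedding give
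$$[\nabla^kh]_{C^\theta}\le C\tau^{k+\theta-\nu}|h|,\qquad|q|\le C\tau^{\nu-k}.$$
For the second bound, extend $q$ using a cut-off at distance $1/\tau$.

A function $h\in H_\Sigma$ is within $C[\nabla^kh]_{C^\theta}$, in $C^1(D)$, of a polynomial of degree at most $k$. That polynomial is equally small on $\Sigma$. By irreducibility, the only such polynomials vanishing on $\Sigma$ are scalar multiples of $q$. Equivalence of norms in finite dimensions now gives
$$\operatorname{osc}_D(h/q)\le C\tau^{k+\theta-\nu}|h|.$$
Take $h=\psi_x$. Since $R^\tau(x,x)^{1/2}=|\psi_x|\ge1/|q|$, the oscillation of $R^\tau(x,\cdot)$ is at most $C\tau^\theta R^\tau(x,x)$. Hence the kernel is positive for small $\tau$. ∎

### A.2. Traces, Cones and Prior Mass

Let $\operatorname{tr}$ denote restriction to $\Sigma$. The covariance $\mathcal T=\operatorname{tr}\mathcal C_\tau\operatorname{tr}^*$ of the trace is a positive elliptic pseudodifferential operator of order $1-2\alpha$ on $\Sigma$ [21, Ch. 7, §11]. By elliptic regularity and the local Weyl law [12], its eigenpairs $(\lambda_k,e_k)$ satisfy
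$$\lambda_k\asymp k^{-\frac{2\alpha-1}{d-1}},\qquad\sup_\Sigma\sum_{k\le m}e_k^2\le Cm,\qquad\|\phi\|^2_{H^r(\Sigma)}\asymp\sum_kk^{\frac{2r}{d-1}}(\phi,e_k)_{L^2}^2.\tag{A.1}$$

The functionals $\zeta_k(u)=\lambda_k^{-1/2}(\operatorname{tr}u,e_k)_{L^2}$ have representers $h_k$, which form an orthonormal basis of $H_\Sigma^\perp$ and satisfy $\operatorname{tr}h_k=\lambda_k^{1/2}e_k$. The orthogonal projection onto $H_\Sigma^\perp$ is
$$Pu=\sum_k\zeta_k(u)h_k=\mathcal C_\tau\operatorname{tr}^*\mathcal T^{-1}\operatorname{tr}u .$$
The last formula gives $\|Pu\|_{H^r(D)}\le C\|\operatorname{tr}u\|_{H^{r-1/2}(\Sigma)}$ for $1/2<r\le\alpha$, uniformly in $\tau\in I$ by continuity. In particular $P$ is bounded on $X$, and
$$Q(u):=\sum_kw_k\zeta_k(u)^2\asymp\|Pu\|_X^2,\qquad w_k=k^{-\frac{2(\alpha-s)}{d-1}}.\tag{A.2}$$
The weights $w_k$ are summable, because $2(\alpha-s)>d$.

Let $V(u)=|U\cap\{F(u)\ne F(q)\}|$. On the normal segment through $z$, the misclassified length is at least $c|u(z)|/\|u\|_{C^1}$. This gives the first of the inequalities
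$$\|u\|_1\le C\|u\|_{C^1}V(u),\qquad\|Pu\|_{C^1}\le C\|u\|_XV(u)^\theta,\tag{A.3}$$
where $\theta>0$ is fixed. The second follows by taking $r=s-1$ above and interpolating between $L^1(\Sigma)\subset H^{-d}(\Sigma)$ and $H^{s-1/2}(\Sigma)$.

Define the convex cones
$$\mathcal K=\{h\in H_\Sigma:h/q\ge0\text{ on }U\},\qquad\mathcal K^*=\{w\in H:\langle w,h\rangle\ge0\text{ for all }h\in\mathcal K\}.$$
Adding an element of $\mathcal K$ never creates a misclassification in $U$. The data in $U$ can consequently push $u$ only in directions from $\mathcal K^*$. A similar observation underlies the perceptron convergence proof [18].

**Lemma A.1.** *If $t_0$ is small, then for all $\tau\in I$ and $w\in\mathcal K^*$,*
$$|(1-P)w|\le C\langle w,q\rangle,\qquad\operatorname{mar}((1-P)w)\ge c\langle w,q\rangle.$$

*Proof.* Put $w'=(1-P)w$. For $h\in H_\Sigma$, both functions $\|h/q\|_\infty q\pm h$ lie in $\mathcal K$. Hence $|\langle w',h\rangle|\le C|h|\langle w,q\rangle$, with $C$ independent of $t_0$. This is the first bound.

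By Assumption 1 and continuity, there is $c_0>0$ such that $R^\tau\ge c_0$ on $D\times U$ for all small $t_0$. Then $\psi_x-c_0q\in\mathcal K$, so $w'/q\ge c_0\langle w,q\rangle$ on $D$. This bounds $w'F(q)$ from below off $U$, and $\partial_tw'$ from below on $\Sigma$. The first bound controls $\|w'\|_{C^2}$, so $\partial_tw'\ge(c_0-Ct_0)\langle w,q\rangle$ on $U$. ∎

Put $\bar r=\varepsilon\sqrt N$. The definition of $\gamma$ gives
$$\bar r^{-(d-1)/\nu}=\varepsilon^{-(d-1)/(\alpha-1/2)}=N.$$
The next lemma does not use Assumption 1, so it also applies with $u^\dagger$ in place of $q$.

**Lemma A.2.** *The following hold uniformly in $\tau\in I$.*

1. *For small $r$,*
$$\mu_0^\tau(\|u\|_{C(\Sigma)}\le r)\ge\exp(-Cr^{-(d-1)/\nu}),\qquad\mu_0^\tau(\|u\|_1\le r)\le\exp(-cr^{-(d-1)/\nu}).$$
2. *The event that $F(u)=F(q)$ on $\{|q|>\varepsilon\}$ has prior probability at least $e^{-CN}$. With probability tending to one over the sites of Model II, this remains true if we also require $F(u)=F(q)$ at every site.*

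*Proof.* (1) The covariances are ordered in $\tau$, so by Anderson's inequality we may fix $\tau$. The Cameron–Martin space of the trace is $H^{\alpha-1/2}(\Sigma)$. Its unit ball has $r$-entropy $O(r^{-a})$ in $C(\Sigma)$, where $a=(d-1)/(\alpha-1/2)<2$. By [16], such an entropy bound implies a small ball probability of at least $\exp(-Cr^{-2a/(2-a)})$. This is the first claim.

For the second, take $m$ disjoint smooth bumps $b_i$ centred on $\Sigma$, of radius $l\asymp m^{-1/(d-1)}$ and height $cl^\nu$. By scaling and interpolation between integer Sobolev orders, $|\sum x_ib_i|^2\le\sum x_i^2$. Thus the prior covariance dominates that of $\sum\eta_ib_i$, with $\eta_i$ independent standard normal. Anderson's inequality bounds the probability by
$$\mathbb P\Big(cl^\nu m^{-1}\sum|\eta_i|\le r\Big)\le(Cr/l^\nu)^m .$$
Choose $l^\nu$ to be a large multiple of $r$.

(2) For large $K$, the symmetric convex set
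$$\mathcal E=\{\xi:\|\xi\|_{C(\Sigma)}\le\bar r,\ \|\xi\|_X\le K\sqrt N\}$$
has measure at least $e^{-CN}$. On $\mathcal E$ we have $|\xi(x)|\le\frac b2\sqrt N(\varepsilon+|q(x)|)$ for a constant $b$. Hence $b\sqrt Nq+\xi$ has the sign of $q$ wherever $|q|>\varepsilon$. The shift costs a further factor $e^{-CN}$.

For the sites we use the following *trimming* fact. Suppose a linear functional is bounded in modulus by $b_1$ on a symmetric convex set. Restricting its modulus to be below $b_2\le b_1$ then retains a fraction at least $b_2/b_1$ of the Gaussian mass, because its conditional density is even and log-concave.

Impose $|\xi(x_j)|<b\sqrt N|q(x_j)|$ successively at the sites with $|q(x_j)|\le\varepsilon$. The loss in log-probability is at most $\sum_j\log_+(\varepsilon/|q(x_j)|)$. This sum has mean and variance $O(N)$. ∎

### A.3. Inflation of the Amplitude in Equilibrium

**Proposition A.3.** *Let $\Psi(u)$ be the mass given to $\{F(u)\ne F(q)\}$ by some finite positive measure on $U$. Suppose that*
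$$\int e^{-\Psi}d\mu_0\ge e^{-C_0N},\qquad\int e^{-\Psi+nV/C_0}d\mu_0\le e^N.\tag{A.4}$$
*Then the probability measure $\mu_\Psi\propto e^{-\Psi}\mu_0$ satisfies $\mu_\Psi(\operatorname{mar}\le c_1\sqrt N)\le e^{-c_1N}$ for large $n$. The constants depend on $\Psi$ only through $C_0$.*

*Proof.* By (A.4) and Fernique's theorem, for large $K$ we have
$$\|u\|_X\le K\sqrt N,\qquad V(u)\le K\varepsilon$$
outside a set of $\mu_\Psi$-mass $2e^{-N}$. If in addition $\|u\|_{C^1}\le b\sqrt N$, then (A.3) gives $\|u\|_1\le CKb\,\bar r$. For small $b$, this has $\mu_\Psi$-mass at most $e^{-N}$, by Lemma A.2(1) and (A.4). Using (A.3) again, outside a set of mass $3e^{-N}$ we have
$$\|u\|_{C^1}>b\sqrt N,\qquad\|Pu\|_{C^1}=o(\sqrt N).\tag{A.5}$$

Now condition on $\tau$. We use a version of Pitt's correlation inequality [19] for dual cones. The function $g=e^{-\Psi}$ is non-decreasing along $\mathcal K$. For $\eta>0$, the indicator $f$ of
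$$\mathcal S=\{u:\operatorname{dist}_X(u,\mathcal K^*)<\eta\sqrt N\}$$
is non-decreasing along $\mathcal K^*$. The Ornstein–Uhlenbeck semigroup $O_r$ preserves both properties. Hence $\nabla O_rg\in\mathcal K^*$, and
$$\operatorname{Cov}_{\mu_0^\tau}(f,g)=2\int_0^\infty\!\!\int\langle\nabla O_rf,\nabla O_rg\rangle\,d\mu_0^\tau\,dr\ge0 .$$
Since $0\in\mathcal K^*$, it follows that
$$\mu_\Psi(\mathcal S\mid\tau)\ge\mu_0^\tau(\mathcal S)\ge1-Ce^{-c\eta^2N}.$$

If $u\in\mathcal S$ satisfies (A.5), there is $w\in\mathcal K^*$ with $\|u-(1-P)w\|_{C^1}\le C\eta\sqrt N$. Take $\eta$ much smaller than $b$. The first bound of Lemma A.1 gives $\langle w,q\rangle\ge cb\sqrt N$. The second then gives $\operatorname{mar}(u)\ge cb\sqrt N$. ∎

*Proof of Theorem 2.3.* (1) The potential $\Psi=nV$ satisfies (A.4) by Lemma A.2. Moreover $\Phi-nV$ is non-negative, and equals $n|B|$ on $\{\operatorname{mar}>0\}$. Therefore
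$$\mu^y(\operatorname{mar}\le c_1\sqrt N)\le2e^{n|B|-c_1N},\tag{A.6}$$
which proves the claim for $|B|\le c_1\varepsilon/2$.

(2) Let $q_0$ be smooth, equal to $|x-x_0|^2$ near $x_0$, and positive elsewhere. If $B$ has small radius $r$, then $h=q(q_0-r^2)$ has sign $\kappa^\dagger$ and $|h|\le C$.

Trim the set $\mathcal E$ so that $|\xi(x_0)|\le r^2$ and $|\partial_i\xi(x_0)|\le r$ for all $i$. This costs a factor $n^{-C}$, and Taylor's theorem gives $|\xi(x)|\le C\sqrt N(r^2+q_0(x))$.

For a large constant $b$, the function $b\sqrt Nh+\xi$ can then have the wrong sign only where $|q|\le\varepsilon$ or $|q_0-r^2|\le Cr^2/b$. The latter set has volume at most $|B|/4$. Thus $\int e^{-\Phi}d\mu_0\ge e^{-CN-n|B|/4}$, and
$$\mu^y(\operatorname{err}>|B|/2)\le e^{CN-n|B|/4}.\qquad∎$$

### A.4. Proof of Theorem 3.1

Write $\mu_0=\mu_0^\tau$ and $\mathcal O=\{\|u-q\|_X<\delta\}$. On $\{\operatorname{mar}>0\}$ we have $\Phi=nV+n|B|$. For part 1 it therefore suffices to study the chain with potential $nV$, provided we show that its proposals also have positive margin. The two chains then coincide when driven by the same randomness.

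We choose constants $M_1\ge1$, $M_2\ge1$ and $\delta$ in this order, and then take $\omega$ large. Set
$$m=\lfloor\omega^{c_2}\rfloor,\qquad A=m^{1/5},\qquad T=\lceil\exp(A^{1/8})\rceil,$$
where $c_2>0$ is so small that $m\lambda_m^{-1}A^2=o(\omega^{1/20})$. By Fernique's theorem, we can choose $L\asymp\sqrt{\log T}\asymp A^{1/16}$ with $\mu_0(\|\xi\|_X>L)\le T^{-20}$.

**Step 1. Reduction to accepted moves.** On $\mathcal O$ we have $V\le C_1\delta$. The conditioned initial law is thus dominated by the invariant measure $p^{-1}e^{nC_1\delta}e^{-nV}\mu_0$. Consequently $V(u^{(k)})\le2C_1\delta$ for all $k\le T$, except with probability $O(Te^{-nC_1\delta})=O(1/T)$.

Multiply the acceptance probability by $\chi(\xi)=\min\{1,(L+1-\|\xi\|_X)_+\}$. This alters the first $T$ steps with probability at most $T^{-19}$. Let $u_0,u_1,\dots$ be the successive accepted states of the modified chain. Given $u_j$, the next state is $v=\rho u_j+\beta\xi$, where $\xi$ has law $Z_j^{-1}\mathsf a\,\mu_0$, with
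$$\mathsf a(\xi)=\chi(\xi)\min\{1,e^{-n(V(v)-V(u_j))}\},\qquad Z_j=\int\mathsf a\,d\mu_0 .$$
Write $\mathbb E_j$ for expectation under this law.

Let $i_*$ be the first $i$ for which $V(u_i)>2C_1\delta$, or $Z_i<T^{-3}$, or $i=T$. A state with $Z_i<T^{-3}$ is left within $T$ attempts with probability at most $T^{-2}$. So, except with probability $O(1/T)$, the first $T$ steps visit only states $u_i$ with $i\le i_*$ and $V(u_i)\le2C_1\delta$.

**Step 2. The force and the induction hypothesis.** Let $\mathcal J$ be the Jacobian of the normal coordinates. If $\operatorname{mar}(v)>0$, then
$$V(v)=\int_\Sigma\Big|\int_0^{g_v(z)}\mathcal J(z,t)\,dt\Big|\,dz.\tag{A.7}$$
Define
$$f_v(h)=\int_\Sigma\operatorname{sign}(g_v(z))\,\frac{h\mathcal J}{\partial_tv}(z,g_v(z))\,dz .$$
The derivative of $V$ at $v$ in direction $h$ is $-f_v(h)$ whenever $\{g_v=0\}$ is null, which holds for almost every proposal. For $h=q$ this formula needs no such condition.

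Directly from the definition, $f_v\in\mathcal K^*$ and
$$f_v(q)\ge\frac{cV(v)}{\|v\|_{C^1}},\qquad|f_v(h)|\le\|h\|_{C^1}f_v(q)+\frac{C\|h\|_1}{\operatorname{mar}(v)}.\tag{A.8}$$
The second inequality uses $|h(z,g)|\le|h(z,0)|+\|h\|_{C^1}|g|$.

Define the force, its mean component along $q$, and the accumulated amplitude by
$$\mathsf f=n\mathbf 1_{\{V(v)>V(u_j)\}}f_v,\qquad G_j=\mathbb E_j\mathsf f(q)\ge0,\qquad\Lambda_0=1,\quad\Lambda_{j+1}=\rho\Lambda_j+\beta^2G_j .$$
Let $\iota$ be the minimum of $i_*$ and the first index $i$ at which one of the following fails:

- **(a)** $\Lambda_i\ge\frac12\min\{1+A\beta^2i,\ A\}$;
- **(b)** $\operatorname{mar}((1-P)u_i)\ge\Lambda_i/M_1$ and $\|(1-P)u_i\|_X\le M_1\Lambda_i$;
- **(c)** $Q(u_i)\le M_2^2\Lambda_i^2$.

Suppose that (a)–(c) hold at $j$ and that $V(u_j)\le2C_1\delta$. By (A.2) and (A.3),
$$\|Pu_j\|_{C^1}\le C(M_1+M_2)\delta^\theta\Lambda_j\le\Lambda_j/(2M_1)$$
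once $\delta$ is small. Since $\beta L=o(1)$, both $w=u_j$ and every $w$ with $\|w-\rho u_j\|_X\le2\beta L$ satisfy
$$\operatorname{mar}(w)\ge\frac{\Lambda_j}{4M_1},\qquad\|w\|_{C^1}\le3M_1\Lambda_j,\qquad Q(w)\le4M_2^2\Lambda_j^2,\tag{A.9}$$
as well as $\|w\|_X\le C(M_1+M_2)\Lambda_j$. In particular, the force is well defined for $j<\iota$.

We shall prove that (a)–(c) hold at $\iota$, except with probability $O(1/T)$. Then they hold for all $i\le i_*$, and Step 1 together with (A.9) proves part 1.

**Step 3. Drift identities and martingale bounds.** Let $j<\iota$. The function $\mathsf a$ is Lipschitz on $X$, and almost everywhere
$$\partial_h\mathsf a=\beta\,\mathsf a\,\mathsf f(h)+O\big(\|h\|_X\mathbf 1_{\{\|\xi\|_X>L\}}\big).$$
Integration by parts and the bound $Z_j\ge T^{-3}$ give
$$\mathbb E_j\xi=\beta\,\mathbb E_j\mathsf f+O(T^{-17})\quad\text{in }X.\tag{A.10}$$
With Lemma A.1, this implies $G_j\le CL/\beta$, and so $\Lambda_j\le1+T$.

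Next let $0\le s_k\le1$ be summable, and put
$$Su=\sum s_k\zeta_k(u)h_k,\qquad Q_S(u)=\sum s_k\zeta_k(u)^2,\qquad K_S=\sup_\Sigma\Big(\sum s_k^2e_k^2\Big)^{1/2}.$$
We have
$$Q_S(v)-\rho^2Q_S(u_j)=\beta\sum s_k\zeta_k(\xi)\,\zeta_k(\rho u_j+v).$$
Integrating each term by parts gives
$$\mathbb E_jQ_S(v)=\rho^2Q_S(u_j)+\beta^2\sum s_k+\beta^2\,\mathbb E_j\mathsf f\big(S(\rho u_j+v)\big)+O(T^{-15}).\tag{A.11}$$

We now compare the force term with $G_j$. Let $w\in\{u_j,v\}$. By (A.2),
$$\|Sw\|_X\le CQ(w)^{1/2}\le CM_2\Lambda_j,$$
which also justifies the error term in (A.11). Minkowski's inequality gives $\|Sw\|_{L^2(\Sigma)}\le K_S\|w\|_1$. The force vanishes unless $V(u_j)<V(v)$, and in that case (A.3) gives $\|w\|_1\le CM_1\Lambda_jV(v)$. Inserting these bounds into (A.8) yields
$$\big|\mathbb E_j\mathsf f\big(S(\rho u_j+v)\big)\big|\le C_2(M_2+K_S)\Lambda_jG_j,\tag{A.12}$$
where $C_2$ depends on $M_1$ but not on $M_2$.

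We use two choices of weights, and bound $K_S$ by (A.1).

- For $s_k=w_k$, we have $Q_S=Q$ and $K_S\le C$.
- For $s_k=\mathbf 1_{\{k\le m\}}$, we write $Y=Q_S$. Then $\sum s_k=m$, whereas $K_S\le C\sqrt m$.

To control fluctuations we use Burkholder's inequality [6]: for $r\ge2$, the $L^r$ norm of a Hilbert-valued martingale is at most $r-1$ times that of its square function. Suppose the increments of a martingale $W$ are bounded by predictable numbers $b_j$ with $\sum b_j^2\le T^{20}$. Stop $W$ just before $\sum b_j^2$ exceeds a given dyadic level, take $r\asymp\log T$, and take a union bound over the $O(\log T)$ levels above $T^{-4}$. With probability at least $1-T^{-4}$, this gives
$$\|W\|\le CL^2\Big(\sum b_j^2\Big)^{1/2}+T^{-1}.\tag{A.13}$$
Below we use $O(T^2)$ martingales, indexed by deterministic endpoints and stopped at $\iota$. We work on the event that (A.13) holds for all of them, and may therefore use random endpoints.

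**Step 4. A poor fit produces a large force.** We claim that
$$j<\iota,\quad\Lambda_j\le A,\quad V(u_j)\ge\omega^{-1/4}\qquad\Longrightarrow\qquad G_j\ge\omega^{1/2}.\tag{A.14}$$

Let $\mathcal U=\{\xi:V(v)>V(u_j)\}$ be the set of uphill proposals. We first show that $\mu_0(\mathcal U)\ge c$.

By implicit differentiation, the inner integral in (A.7) has bounded second derivative in $v$ on the ball considered in (A.9). Since $V(\rho u_j)=V(u_j)$, for $\|\xi\|_X\le L$ we obtain
$$V(\rho u_j+\beta\xi)+V(\rho u_j-\beta\xi)\ge2V(u_j)-C\beta^2L^2 .$$
By symmetry, the set $\mathcal G$ of such $\xi$ with $V(\rho u_j+\beta\xi)\ge V(u_j)-C\beta^2L^2$ has measure at least $1/3$. For $\xi\in\mathcal G$, the first bound in (A.8) shows that replacing $\xi$ by $\xi-q$ raises $V$ by at least $c\beta\omega^{-1/4}/A$. This exceeds $C\beta^2L^2$, because $\beta\le1/\omega$. Hence $\mathcal G-q\subset\mathcal U$, and the Cameron–Martin formula gives $\mu_0(\mathcal U)\ge c$.

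Let $\varpi=\mathbb E_j\mathbf 1_{\mathcal U}$. The Gaussian Cheeger inequality [15] states that
$$\int|\mathsf a-Z_j|\,d\mu_0\le\sqrt{\pi/2}\int|\nabla\mathsf a|\,d\mu_0 .$$
Since $|f_v|\le C$, the right side is at most $C\beta n\varpi Z_j+CT^{-20}$. Outside $\mathcal U$, we have $\mathsf a=1$ whenever $\|\xi\|_X\le L$. So the left side is at least $(1-Z_j)\big((1-\varpi)Z_j-T^{-20}\big)$. It follows that
$$c\le\mu_0(\mathcal U)\le1-(1-\varpi)Z_j=\varpi+(1-\varpi)(1-Z_j)\le\varpi+C\beta n\varpi+CT^{-17}.$$
Thus $n\varpi\ge c\omega$. By (A.8), $G_j\ge cn\varpi\,\omega^{-1/4}/A\ge\omega^{1/2}$, which proves (A.14).

**Step 5. A good fit also produces a large force, on average.** When $V$ is small, the $m$ modes in $Y$ must be held near zero against the proposal noise. We show that this requires a large force along $q$.

Let $i<i'\le\iota$, and suppose that $\Lambda_j\le A$ for $i\le j<i'$. Put
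$$\Theta=\beta^2\sum_{i\le j<i'}G_j,\qquad\Delta=\beta^2(i'-i).$$
For these $j$, (A.1), (A.3) and the choice of $c_2$ give
$$Y(u_j)\le Cm\lambda_m^{-1}\|u_j\|_1^2\le\omega^{1/20}V(u_j)^2\le\omega^{-2/5}(1+G_j).$$
The last inequality follows from (A.14) and $V\le1$. Also $Y(\xi)\le\omega^{1/20}$ whenever $\|\xi\|_X\le L+1$. The martingale increments $Y(u_{j+1})-\mathbb E_jY(v)$ therefore have bounds satisfying
$$b_j^2\le C\beta^2\big(\omega^{1/20}Y(u_j)+\beta^2\omega^{1/10}\big)\le\beta^2\omega^{-1/3}(1+G_j).$$
By (A.13), their sum over any subinterval has modulus at most $\Delta+\Theta+o(\omega^{-1/4})$.

Let $l$ be the last index in $[i,i')$ with $V(u_l)<\omega^{-1/4}$, so that $Y(u_l)\le\omega^{-2/5}$. Sum (A.11) for $Y$ over $i\le j<l$, and use (A.12) and $Y(u_i)\ge0$. This gives
$$m\beta^2(l-i)\le C\sqrt m\,A\,\Theta+2\Delta+\omega^{-1/4}.$$
By (A.14), the indices after $l$ satisfy $m\beta^2(i'-l-1)\le\Theta$. Adding these inequalities, we obtain
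$$(m-2)\Delta\le C\sqrt m\,A\,\Theta+2\omega^{-1/4}.$$
If there is no such $l$, the same bound follows directly from (A.14).

Since $\sqrt m/A=A^{3/2}$, we conclude that $\Theta\ge2A\Delta-\omega^{-1/4}$. As $1-\rho\le\beta^2$, it follows that
$$\Lambda_{i'}-\Lambda_i\ge\Theta-A\Delta\ge A\Delta-\omega^{-1/4}.$$

If $\Lambda_j\le A$ for all $j<\iota$, apply this with $i=0$ and $i'=\iota$. Otherwise, start just after the last $j<\iota$ with $\Lambda_j>A$, to get $\Lambda_\iota\ge\rho A-\omega^{-1/4}$. In both cases **(a)** holds at $\iota$.

Put $\varsigma=\min\{1,\beta\sqrt\iota\}$. Property (a) gives $\Lambda_\iota\ge\sqrt A\,\varsigma$, and hence
$$L^3\varsigma=o(\Lambda_\iota).\tag{A.15}$$

**Step 6. The amplitude dominates all other modes.** By (A.10),
$$u_\iota=\rho^\iota u_0+w+W+O(T^{-16}),\qquad w=\beta^2\sum_{j<\iota}\rho^{\iota-1-j}\,\mathbb E_j\mathsf f,$$
where $W$ is the sum of the centred increments $u_{j+1}-\mathbb E_jv$ with weights $\rho^{\iota-1-j}$. Here $w\in\mathcal K^*$ and $\langle w,q\rangle=\Lambda_\iota-\rho^\iota$.

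Since $\beta^2\sum_{j<\iota}\rho^{2j}\le\varsigma^2$, the bounds (A.13) and (A.15) give $\|W\|_X=o(\Lambda_\iota)$. Also $\|(1-P)u_0-q\|_X\le C\delta$. Lemma A.1 and superadditivity of the margin now yield
$$\operatorname{mar}((1-P)u_\iota)\ge c\Lambda_\iota,\qquad\|(1-P)u_\iota\|_X\le C\Lambda_\iota .$$
These two constants do not depend on $M_1$, $M_2$ or the small number $\delta$. This fixes $M_1$ and proves **(b)** at $\iota$.

For (c), take $s_k=w_k$ and put $M=C_2(M_2+K_S)$. Choose $M_2$ so large that $M_2^2>M+1$. Since $\Lambda_{j+1}^2\ge\rho^2\Lambda_j^2+\beta^2\Lambda_jG_j$, (A.11) and (A.12) imply
$$\mathbb E_jQ(v)-M\Lambda_{j+1}^2\le\rho^2\big(Q(u_j)-M\Lambda_j^2\big)+C\beta^2+O(T^{-15}).$$
Initially $Q(u_0)\le C\delta^2\le M$. The martingale increments of $Q$ are bounded by $C\beta LM_2\Lambda_j$, and $\rho^{\iota-j}\Lambda_j\le\Lambda_\iota$. Iterate the inequality, and apply (A.13) with weights $\rho^{2(\iota-1-j)}$. This gives
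$$Q(u_\iota)\le M\Lambda_\iota^2+C\varsigma^2+CM_2L^3\varsigma\Lambda_\iota+o(1)\le(M+1)\Lambda_\iota^2,$$
where the last step uses (A.15). Thus **(c)** holds at $\iota$, and part 1 is proved.

**Step 7. All step sizes.** Lemma A.2 applied to $u^\dagger$ gives $\int e^{-\Phi}d\mu_0\ge e^{-CN}$. Since $\Phi=n\operatorname{err}$, the posterior statement in part 2 follows.

If $\beta\le\varepsilon^{1/4}$, then $\omega\ge n^{(1-\gamma)/4}$. By part 1, with probability at least $p-o(1)$, the chain has $\operatorname{err}\ge|B|$ for $\exp(n^c)$ steps.

Suppose instead that $\beta>\varepsilon^{1/4}$. For small $c$, with probability $1-o(1)$, the initial state and the first $\exp(n^c)$ innovations have $X$-norm at most $\varepsilon^{-1/4}$. Since $1-\rho\ge\beta^2/2$, all states and proposals then have norm at most $2\varepsilon^{-1/4}/\beta\le2\varepsilon^{-1/2}$.

By (A.3), such a proposal $v$ with $\operatorname{err}(v)\le C\varepsilon$ must have $\|v\|_1\le C\varepsilon^{1/2}$. By Anderson's inequality and Lemma A.2(1), the conditional probability of this is at most
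$$\mu_0(\|\xi\|_1\le C\varepsilon^{1/4})\le\exp\big(-c\varepsilon^{-(d-1)/(4\nu)}\big).$$
The same bound applies to $u^{(0)}$. A union bound completes the proof. ∎

### A.5. Proofs of Theorems 3.3 and 3.4

Both proofs combine Proposition A.3 with the classical bottleneck argument [14].

*Proof of Theorem 3.3.* Misclassifying site $j$ changes $\Phi$ by $a_j=2y_j\kappa^\dagger(x_j)/\sigma^2$. The $a_j$ are independent of each other and of the sites, with law $\mathcal N(2/\sigma^2,4/\sigma^2)$. Hence
$$\mathbb Ee^{-a_j}=1,\qquad\mathbb Ee^{a_j^-/4}-1\le\mathbb Ee^{-a_j/2}=e^{-1/(2\sigma^2)}=:\vartheta .$$
Let $\Psi$ and $\Psi_-$ be the sums of $a_j^+$ and of $a_j^-$ over the misclassified sites in $U$. Put $\mathcal L=e^{-\Psi+\Psi_-}$. Then $\mathbb E\mathcal L(u)=1$ for every $u$, and $e^{-\Phi}$ is a constant multiple of $\mathcal L$ on $\{\operatorname{mar}>0\}$. All assertions about the data below hold with probability tending to one.

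(1) Normalize $\Phi(u^\dagger)=0$. Lemma A.2(2), applied to $u^\dagger$, gives $\int e^{-\Phi}d\mu_0\ge e^{-CN}$. On $\mathcal A$ we have $e^{-\Phi}=\mathcal L\exp(-\sum_{x_j\in B}a_j)$. Markov's inequality gives $\int\mathcal L\,d\mu_0\le e^N$, and Chebyshev's gives $\sum_{x_j\in B}a_j\ge n|B|$ for $\sigma\le1$. This proves the claim, since $N=o(n)$.

(2) For small $\sigma$ we have $\mathbb Ee^{-a_j^+}\le1/2$, and so $\mathbb Ee^{-\Psi(u)}\le e^{-nV(u)/2}$. Markov's inequality and Lemma A.2(2) therefore give (A.4), with $C_0$ independent of $\sigma$. Take $c_1$ from Proposition A.3, and put
$$\ell=c_1\sqrt N/2,\qquad\mathcal W=\{\ell<\operatorname{mar}\le2\ell\},\qquad Z=\int e^{-\Psi}d\mu_0 .$$
Then $\int_{\mathcal A}\mathcal L\,d\mu_0\ge Z/2$. We show that $\int_{\mathcal W}\mathcal L\,d\mu_0\le e^{-cN}Z$.

We use a sieve as in [22]. Let $\mathcal D$ consist of those $u$ with $\|u\|_X\le K\sqrt N$ whose trace is within $\bar r$, in $C(\Sigma)$, of the ball of radius $K\sqrt N$ in $H^{\alpha-1/2}(\Sigma)$. For large $K$, Borell's inequality and Lemma A.2(1) give $\mu_0(\mathcal D^c)\le e^{-(C_0+2)N}$. By Markov's inequality,
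$$\int_{\mathcal D^c}\mathcal L\,d\mu_0\le e^{-N}Z.$$

We next claim that, for each $\eta>0$ and all sufficiently small $\sigma$,
$$\Psi_-\le\eta(N+nV)\quad\text{on }\mathcal W\cap\mathcal D.\tag{A.16}$$
By the entropy bound used in Lemma A.2, for a large constant $b$ the traces of $\mathcal D$ are covered by $e^{\eta N/16}$ balls in $C(\Sigma)$ of radius $b\bar r$. Suppose that $u\in\mathcal W\cap\mathcal D$ has its trace in the ball with centre $\phi$. Since $\partial_tu>\ell$, its misclassified points in $U$ lie in the deterministic set
$$E_\phi=\{(z,t)\in U:|t|\le(|\phi(z)|+b\bar r)/\ell\}.$$
By (A.3), $|E_\phi|\le C(KV(u)+b\varepsilon)$. The exponential Markov inequality and a union bound give
$$\sum_{x_j\in E_\phi}a_j^-\le\eta N/2+4\vartheta n|E_\phi|$$
for all centres $\phi$ simultaneously. This proves (A.16) when $\vartheta$ is small.

Split the integral over $\mathcal W\cap\mathcal D$ at $V=K\varepsilon$. For $\eta\le1/(2C_0)$, Proposition A.3, (A.4) and (A.16) give
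$$\int_{\mathcal W\cap\mathcal D}\mathcal L\,d\mu_0\le e^{\eta(1+K)N-c_1N}Z+e^{(1+\eta)N-KN/(2C_0)}.$$
Choose $K$ large, then $\eta$ small, and then $\sigma_0$ small. We obtain $\mu^y(\mathcal W)/\mu^y(\mathcal A)\le e^{-cN}$.

By invariance, this ratio bounds the probability that the chain is in $\mathcal W$ at any given time. From a state in $\mathcal A$, a proposal with $\beta\le1/2$ has margin greater than $\ell$ unless $\|\xi\|_{C^1}\ge\ell/2$. That event has probability at most $e^{-cN}$, uniformly in $\tau\in I$. A $\tau$-update does not change the margin. A union bound over the steps proves the claim. ∎

*Proof of Theorem 3.4.* At precision $n_*$ we have $N=N_*$ and $\varepsilon=|B|$. Choose $c_3\in(0,1/3)$ so small that $|B|\le c_1n^{\gamma-1}/2$ whenever $n\le3c_3n_*$. Put $\ell=c_1(c_3n_*)^{\gamma/2}$, and call a state *bad* in either of the following cases:

- $n_k\ge c_3n_*$ and $0<\operatorname{mar}(u)\le\ell$;
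- $c_3n_*\le n_k\le3c_3n_*$ and $\operatorname{mar}(u)\le\ell$.

At each level, states of the first kind have mass at most $e^{-cN_*}$ by Proposition A.3, because $\Phi-n_kV$ is constant on $\{\operatorname{mar}>0\}$. States of the second kind obey the same bound by (A.6). The initial law has density at most $1/p_0$ with respect to the target.

After reducing $c$, the following therefore holds with probability at least $1-e^{-cN_*}/p_0$. During the first $e^{cN_*}$ moves the chain visits no bad state, and all pCN innovations have $C^1$ norm below $\ell/2$.

On this event, the spacing condition forces every entry into the levels $n_k\ge c_3n_*$ to occur at a level at most $3c_3n_*$. The margin therefore exceeds $\ell$ on entry. A pCN step from such a state leaves the margin positive, and hence above $\ell$, since no state is bad. The other moves do not change $u$. So the margin exceeds $\ell$ whenever $n_k\ge c_3n_*$. ∎
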